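\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}

\newcommand{\E}{\operatorname{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\tod}{\overset{d}{\to}}
\newcommand{\toP}{\overset{P}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short proofs of the asymptotic theory for testing $k$-monotonicity in discrete distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether a finitely supported probability mass function (p.m.f.)\ is $k$-monotone can be tested with the smallest of its empirical $k$-th differences. Balabdaoui and Di Noia found the limit distribution of this statistic for an arbitrary p.m.f., and showed that the knots needed to calibrate the test can be selected with error probability $O(n^{-1/2})$. We give short, self-contained proofs of both results. The limit distribution follows from an exact identity and the Central Limit Theorem, without locating the empirical minimiser and without a delta method. The selection result follows from one exponential Markov inequality, without the Berry--Esseen theorem, and the error bound improves to $O(n^{-\gamma})$ for every $\gamma<1$. The same arguments give the level and consistency of the test and its power under contiguous alternatives.
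\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background}
A model for counts is often specified through the shape of the probability mass function (p.m.f.). The constraint of $k$-monotonicity prescribes the sign of the $k$-th differences. It is used, for example, to estimate how many species of a population have not been observed, and one would like to check it against the data before relying on it.

Tests of convexity ($k=2$) were given by \citet{BDK}. For general $k$, \citet{GH} proposed to reject when the smallest empirical difference is too negative. Their critical value treats every constraint as active, which makes the test conservative. \citet{BD} obtained an exact asymptotic calibration from two results. Their Theorem~1 identifies the limit distribution of the smallest empirical difference, whether or not the p.m.f.\ is $k$-monotone. Their Theorem~2 shows that a studentised thresholding rule finds the active constraints with error probability $O(n^{-1/2})$.

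These results have close relatives elsewhere. \citet{Sh91} derived the limit distribution of a minimum of sample means by a directional delta method. In tests of moment inequalities, studentised thresholding is used by \citet{Ha}, \citet{AS} and \citet{CCK}. Our aim is to prove the theorems of \citet{BD} with as little machinery as possible.

\subsection{Contributions}
The statistic, the selection rule and the test studied here are those of \citet{BD}, and we number the theorems and the corollary as they do. We use none of their results. What we add is the following.
\begin{enumerate}
\item We prove the limit theorem (Theorem~\ref{thm:main}) from a single identity, valid for every sample. The identity accounts at once for the unknown support and for the differences that do not attain the minimum.

\item We prove the selection theorem (Theorem~\ref{thm:selection}) from a single tail bound, which we derive from Markov's inequality. One argument covers the null and the alternative, and it gives the stronger rate $O(n^{-\gamma})$ for every $\gamma<1$.

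\item We show that both proofs carry over to contiguous alternatives after a change of centring (Theorem~\ref{thm:contig}).
\end{enumerate}
The largest saving is in the second point, since the direct proof of Theorem~\ref{thm:main} in \citet{BD} is already short. We do not discuss their separation bound, their estimator of $k$ or their projection tests.

\subsection{Organisation of the paper}
Section~\ref{sec:asymp} sets up the notation and states the limit theorem. Section~\ref{sec:tests} states the results on knot selection and testing, and ends with a comparison with earlier proofs and an account of the ideas we borrow. All proofs are collected in Section~\ref{sec:proofs}.

\section{Asymptotics for the smallest empirical difference}
\label{sec:asymp}
Fix $k\in\mathbb{N}_0$ and integers $m\le M-k$. Let $p$ be a p.m.f.\ with support $\cS=\{m,\dots,M\}$, so that $p>0$ on $\cS$, and put $\cS_k=\{m,\dots,M-k\}$. For $q:\cS\to\mathbb{R}$ and $j\in\cS_k$, let
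\[
\nabla^k q(j)=\sum_{l=0}^k(-1)^l\binom{k}{l}q(j+l).
\]
We abbreviate $d_j=\nabla^kp(j)$, and set
\[
\rho_k=\min_{j\in\cS_k}d_j,\qquad I_u=\{j\in\cS_k:d_j=u\}\quad(u\in\mathbb{R}).
\]

\begin{definition}
The p.m.f.\ $p$ is $k$-monotone if $\rho_k\ge0$. Its knots are the elements of $J_0=\{j\in\cS_k:d_j>0\}$.
\end{definition}

If $q$ is a p.m.f.\ on $\cS$, then $\nabla^kq(j)$ is the mean under $q$ of the function
\[
f_j(x)=\nabla^k\ind{x=j}=\sum_{l=0}^k(-1)^l\binom{k}{l}\ind{x=j+l}.
\]
We write $\Sigma_k(q)$ for the covariance matrix of $(f_j)_{j\in\cS_k}$ under $q$, with rows and columns indexed by $\cS_k$, and put $\Sigma_k=\Sigma_k(p)$.

Let $X_1,\dots,X_n$ be an i.i.d.\ sample from $p$, with empirical p.m.f.\ $\widehat p_n$, minimum $X_{(1)}$ and maximum $X_{(n)}$. As $m$ and $M$ are unknown, $\cS_k$ is estimated by its subset $\widehat\cS_{k,n}=\{X_{(1)},\dots,X_{(n)}-k\}$. With the convention $\min\emptyset=+\infty$, define
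\[
\widehat\rho_{k,n}=\min_{j\in\widehat\cS_{k,n}}\nabla^k\widehat p_n(j),
\qquad
T_{k,n}=\sqrt n(\widehat\rho_{k,n}-\rho_k).
\]

\begin{theorem}
\label{thm:main}
Let $Z=(Z_j)_{j\in\cS_k}\sim\mathcal N(0,\Sigma_k)$. Then
\[
T_{k,n}\tod W_{I_{\rho_k}},\qquad\text{where } W_I=\min_{j\in I}Z_j.
\]
When $\rho_k=0$, the p.m.f.\ $p$ is $k$-monotone and the minimum runs over $I_0=\cS_k\setminus J_0$.
\end{theorem}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses the positivity of $p$ only at $m$ and $M$, and it allows $\Sigma_k$ to be singular.
\end{remark}

\section{Asymptotic tests based on selected knots}
\label{sec:tests}
Every p.m.f.\ is $0$-monotone, so in this section and in the corresponding proofs we take $k\ge1$.

\subsection{Data-driven selection of the knots}
Let $\sigma_j$ and $\widehat\sigma_{j,n}$ be the standard deviations of $f_j$ under $p$ and under $\widehat p_n$. Since $f_j(j)=1$ and $f_j(j+1)=-k$, we have $\sigma_j>0$. Denote by $\Phi$ and $\varphi$ the standard Gaussian distribution function and density, and let $z_n=\Phi^{-1}(1-1/n)$. The points declared not to be knots are
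\[
\widehat I_{0,n}=\{j\in\widehat\cS_{k,n}:R_{j,n}\le z_n\},
\qquad
R_{j,n}=\frac{\sqrt n\,\nabla^k\widehat p_n(j)}{\widehat\sigma_{j,n}}.
\]
Any convention may be used when $\widehat\sigma_{j,n}=0$.

\begin{theorem}
\label{thm:selection}
Let $I^*=\{j\in\cS_k:d_j\le0\}$. For every $\gamma\in(0,1)$,
\[
P(\widehat I_{0,n}\ne I^*)=O(n^{-\gamma}).
\]
\end{theorem}

The set $I^*$ is $I_0$ if $\rho_k=0$, is empty if $\rho_k>0$, and is $I_0\cup\bigcup_{u<0}I_u$ if $\rho_k<0$. Taking $\gamma=1/2$ therefore gives all three cases of Theorem~2 in \citet{BD}.

\begin{remark}
If the threshold is changed to $z_n=\Phi^{-1}(1-c/n^a)$ with $a,c>0$, then $z_n^2\sim2a\log n$, and the same proof gives $O(n^{-\gamma})$ for every $\gamma<a$. This includes Remark~1 of \citet{BD}, where $a>1/2$ and $\gamma=1/2$.
\end{remark}

\subsection{Calibration and consistency}
Fix $\alpha\in(0,1)$. For a p.m.f.\ $q$ on $\cS$ and a non-empty $I\subseteq\cS_k$, let $t_\alpha(I,q)$ be the $\alpha$-quantile of the minimum over $I$ of an $\mathcal N(0,\Sigma_k(q))$ vector. Put $t_\alpha(\emptyset,q)=0$. With $\widehat T_{k,n}=\sqrt n\,\widehat\rho_{k,n}$, the hypothesis $\rho_k\ge0$ is rejected on the event
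\[
C_{k,n}(\alpha)=\{\widehat T_{k,n}<t_\alpha(\widehat I_{0,n},\widehat p_n)\}.
\]

\begin{corollary}
\label{cor:test}
The rejection probability $P(C_{k,n}(\alpha))$ tends to $\alpha$ if $\rho_k=0$, to $0$ if $\rho_k>0$, and to $1$ if $\rho_k<0$.
\end{corollary}

\subsection{Contiguity}
Suppose that $\rho_k=0$. Let $h:\cS\to\mathbb{R}$ sum to zero and satisfy $\nabla^kh(j)\le0$ for all $j\in I_0$. Then $p_n=p+h/\sqrt n$ is a p.m.f.\ for large $n$. Set
\[
\delta=-\min_{j\in I_0}\nabla^kh(j),\qquad
\kappa=-\max_{j\in I_0}\nabla^kh(j),\qquad
V=\min_{j\in I_0}\big(Z_j+\nabla^kh(j)\big).
\]

\begin{theorem}
\label{thm:contig}
For each $n$, let the sample be i.i.d.\ from $p_n$. Then:
\begin{enumerate}
\item $\sqrt n\big(\widehat\rho_{k,n}-\min_{j\in\cS_k}\nabla^kp_n(j)\big)\tod V+\delta$.
\item $P(\widehat I_{0,n}\ne I_0)=O(n^{-\gamma})$ for every $\gamma\in(0,1)$.
\item With $t=t_\alpha(I_0,p)$,
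\[
\lim_{n\to\infty}P(C_{k,n}(\alpha))=P(V\le t)\ge P(W_{I_0}\le t+\kappa)\ge\alpha,
\]
and the last inequality is strict if $\kappa>0$.
\end{enumerate}
\end{theorem}

\subsection{Comparison with earlier proofs}
\citet{BD} prove Theorem~\ref{thm:main} twice. The first proof uses the strong law of large numbers to replace $\widehat\cS_{k,n}$ by $\cS_k$, uses the weak law to confine the empirical minimiser to $I_{\rho_k}$, and then applies the Central Limit Theorem. The second uses the generalised delta method of \citet{Ma}. We write $e^{-T_{k,n}}$ as a weighted maximum whose weights tend to $0$ or $1$, so there is no minimiser to locate and no map to differentiate. The underlying idea of letting slack constraints drift to infinity is familiar from moment inequalities; see \citet{AG} and \citet{AS}. Taking exponentials keeps all limits finite, so that Slutsky's theorem applies in its ordinary form. The Central Limit Theorem cannot be avoided: for $k=1$ and $|\cS|=2$, Theorem~\ref{thm:main} is the de Moivre--Laplace theorem.

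The original proof of Theorem~\ref{thm:selection} is divided according to the sign of $\rho_k$. It applies the Berry--Esseen theorem separately to the estimated support, to the upper and lower deviations of the estimated variances, and to the two kinds of misclassification. The rate $n^{-1/2}$ is the error of these normal approximations. Only upper bounds on tails are needed, however, and the classical exponential method \citep{Ch} supplies them with the correct exponent. We then argue deterministically on one event, on which the noise lies below the threshold. This is a standard device in the analysis of thresholding; see e.g.\ \citet{Do}.

One could also appeal to moderate deviation theorems for self-normalised sums, which are used for moment inequalities by \citet{CCK}. They are more precise: the Cram\'er-type theorem of \citet{Sh99} gives $P(R_{j,n}>z_n)\sim1/n$ for $j\in I_0$. They are also much harder to prove than Theorem~\ref{thm:selection}, and we do not use them.

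\section{Proofs}
\label{sec:proofs}
We take for granted two textbook limit theorems; see \citet[Chapter~2]{vdV}. The first is the multivariate Central Limit Theorem. For Theorem~\ref{thm:contig} we need it for arrays: if, for each $n$, the vectors $\xi_{n,1},\dots,\xi_{n,n}$ are i.i.d., centred and bounded uniformly in $n$, and their covariance matrix tends to $\Sigma$, then $n^{-1/2}\sum_i\xi_{n,i}\tod\mathcal N(0,\Sigma)$. The second is Slutsky's theorem: if $Y_n\tod Y$, $w_n\toP w$ with $w$ constant, and $g$ is continuous, then $g(w_n,Y_n)\tod g(w,Y)$.

Throughout, $Y_n=(Y_{j,n})_{j\in\cS_k}$ is given by
\[
Y_{j,n}=\frac1{\sqrt n}\sum_{i=1}^n\big(f_j(X_i)-\E f_j(X_i)\big).
\]
For a sample from $p$, this equals $\sqrt n(\nabla^k\widehat p_n(j)-d_j)$.

\subsection*{Lemmas}
Theorem~\ref{thm:main} needs neither of the two lemmas, and Theorem~\ref{thm:selection} needs only the first.

\begin{lemma}
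\label{lem:tail}
We have $z_n^2\sim2\log n$. Moreover, let $f:\cS\to\mathbb{R}$ have standard deviation $\sigma>0$ under $p$, and let the sample be i.i.d.\ from $p$, or from p.m.f.s $p_n\to p$ on $\cS$. For every $\theta>0$,
\[
P\Big(\Big|\frac1{\sqrt n}\sum_{i=1}^n\big(f(X_i)-\E f(X_i)\big)\Big|>\theta\sigma z_n\Big)\le n^{-\theta^2+o(1)}.
\]
\end{lemma}

\begin{proof}
For $z\ge1$,
\[
\varphi(z+1)\le\int_z^\infty\varphi(u)\,du\le\int_z^\infty u\varphi(u)\,du=\varphi(z).
\]
Hence $\varphi(z_n+1)\le1/n\le\varphi(z_n)$ for large $n$, and taking logarithms gives $z_n^2\sim2\log n$.

Put $x=\theta z_n$ and $U=(f(X_1)-\E f(X_1))/\sigma$. The variable $U$ is centred and bounded uniformly in $n$, and $\E U^2\to1$. Since $x/\sqrt n\to0$, Taylor's formula gives $\E e^{\pm xU/\sqrt n}=1+(1+o(1))x^2/(2n)$. By Markov's inequality and $1+u\le e^u$, each of the two tails is at most
\[
e^{-x^2}\big(\E e^{\pm xU/\sqrt n}\big)^n\le e^{-(1+o(1))x^2/2}=n^{-\theta^2+o(1)}.\qedhere
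\]
\end{proof}

The next lemma is the usual continuity property of quantiles. It plays the role of Lemma~1 in \citet{BD}.

\begin{lemma}
\label{lem:quantile}
Let $k\ge1$ and $\emptyset\ne I\subseteq\cS_k$. Then $\Sigma_k$ is positive definite, the distribution function $F$ of $W_I$ is continuous and strictly increasing, and $q\mapsto t_\alpha(I,q)$ is continuous at $p$.
\end{lemma}

\begin{proof}
If $g=\sum_jc_jf_j$ has variance zero under $p$, it is constant on $\cS$. Each $f_j$ sums to $(1-1)^k=0$ over $\cS$, so $g=0$. If $j$ were the smallest index with $c_j\ne0$, we would have $g(j)=c_j\ne0$. Thus all $c_j$ vanish and $\Sigma_k$ is positive definite. It follows that $Z$ has an everywhere positive density, so $F$ is continuous and strictly increasing.

As $q\to p$, the law $\mathcal N(0,\Sigma_k(q))$ converges weakly to that of $Z$. Hence the distribution function $F_q$ of its minimum over $I$ converges pointwise to $F$. With $t=t_\alpha(I,p)$ and any $\varepsilon>0$, we get $F_q(t-\varepsilon)<\alpha<F_q(t+\varepsilon)$ for $q$ near $p$, and then $|t_\alpha(I,q)-t|\le\varepsilon$.
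\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By the definition of $T_{k,n}$, every sample satisfies
\begin{equation}
\label{eq:identity}
e^{-T_{k,n}}=\max_{j\in\cS_k}w_{j,n}e^{-Y_{j,n}},
\qquad
w_{j,n}=\ind{j\in\widehat\cS_{k,n}}\,e^{-\sqrt n(d_j-\rho_k)}.
\end{equation}
All the indicators equal $1$ unless the sample misses $m$ or $M$, which has probability at most $(1-p(m))^n+(1-p(M))^n\to0$. Hence $w_{j,n}\toP\ind{j\in I_{\rho_k}}$. Since $Y_n\tod Z$ by the Central Limit Theorem, Slutsky's theorem gives
\[
e^{-T_{k,n}}\tod\max_{j\in I_{\rho_k}}e^{-Z_j}=e^{-W_{I_{\rho_k}}}.
\]
The limit is positive, so we may take logarithms. The assertion for $\rho_k=0$ restates the definitions.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:selection}}
\begin{proof}
Choose $\theta\in(\sqrt\gamma,1)$. Apply Lemma~\ref{lem:tail} to the functions $f_j$ and to the indicators of the points of $\cS$, the latter having standard deviations in $(0,1)$. By the union bound, the event
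\[
E_n=\big\{\|\widehat p_n-p\|_\infty\le z_n/\sqrt n,\ \ |Y_{j,n}|\le\theta\sigma_jz_n\text{ for all }j\in\cS_k\big\}
\]
fails with probability $O(n^{-\gamma})$.

Now $z_n/\sqrt n\to0$, the p.m.f.\ $p$ is positive on $\cS$, and the standard deviation of $f_j$ is a continuous function of the p.m.f. So for all $n$ beyond a non-random bound, on $E_n$,
\begin{equation}
\label{eq:good}
\widehat\cS_{k,n}=\cS_k
\qquad\text{and}\qquad
\theta\sigma_j\le\widehat\sigma_{j,n}\le2\sigma_j\quad\text{for all }j\in\cS_k,
\end{equation}
and consequently
\begin{equation}
\label{eq:noise}
\Big|R_{j,n}-\frac{\sqrt n\,d_j}{\widehat\sigma_{j,n}}\Big|=\frac{|Y_{j,n}|}{\widehat\sigma_{j,n}}\le z_n.
\end{equation}
If $d_j\le0$, this gives $R_{j,n}\le z_n$. If $d_j>0$, it gives $R_{j,n}\ge\sqrt n\,d_j/(2\sigma_j)-z_n$, which exceeds $z_n$ for large $n$. Thus $\widehat I_{0,n}=I^*$ on $E_n$ for all large $n$.
\end{proof}

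\subsection*{Proof of Corollary~\ref{cor:test}}
\begin{proof}
Since $\widehat p_n\toP p$, Theorem~\ref{thm:selection} and Lemma~\ref{lem:quantile} give
\begin{equation}
\label{eq:critical}
t_\alpha(\widehat I_{0,n},\widehat p_n)\toP t_\alpha(I^*,p),
\end{equation}
where the limit is finite, and is $0$ by definition if $I^*=\emptyset$. Apply Theorem~\ref{thm:main} to $\widehat T_{k,n}=T_{k,n}+\sqrt n\rho_k$. This statistic tends in probability to $+\infty$ if $\rho_k>0$ and to $-\infty$ if $\rho_k<0$, which settles these two cases. If $\rho_k=0$, then $I^*=I_0$ and $\widehat T_{k,n}\tod W_{I_0}$. As $W_{I_0}$ has no atoms, the rejection probability tends to $P(W_{I_0}\le t_\alpha(I_0,p))=\alpha$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:contig}}
\begin{proof}
Here $Y_{j,n}=\sqrt n(\nabla^k\widehat p_n(j)-\nabla^kp_n(j))$. We begin with point 2. Define $E_n$ as before, with $\|\widehat p_n-p_n\|_\infty$ in place of $\|\widehat p_n-p\|_\infty$. Lemma~\ref{lem:tail} again gives $P(E_n^c)=O(n^{-\gamma})$. On $E_n$ we have $\|\widehat p_n-p\|_\infty\le(z_n+\|h\|_\infty)/\sqrt n\to0$. So for large $n$, \eqref{eq:good} holds on $E_n$, and so does \eqref{eq:noise} with $\nabla^kp_n(j)$ in place of $d_j$. This number is non-positive for $j\in I_0$, and tends to $d_j>0$ for $j\notin I_0$. As before, $\widehat I_{0,n}=I_0$ on $E_n$ for all large $n$. This proves point 2, and also shows that $\widehat p_n\toP p$ and $P(\widehat\cS_{k,n}=\cS_k)\to1$.

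For point 1, the counterpart of \eqref{eq:identity} is
\[
e^{-\widehat T_{k,n}}=\max_{j\in\cS_k}w_{j,n}\,e^{-Y_{j,n}-\nabla^kh(j)},
\]
with the same weights $w_{j,n}\toP\ind{j\in I_0}$. Since $\Sigma_k(p_n)\to\Sigma_k$, the Central Limit Theorem for arrays gives $Y_n\tod Z$, and hence $\widehat T_{k,n}\tod V$. It remains to note that
\[
\sqrt n\min_{j\in\cS_k}\nabla^kp_n(j)=\min_{j\in\cS_k}\big(\sqrt n\,d_j+\nabla^kh(j)\big)\to-\delta.
\]

For point 3, point 2 and Lemma~\ref{lem:quantile} show that \eqref{eq:critical} still holds, with $I^*=I_0$. Since $Z$ has a density, $V$ has no atoms, and the rejection probability tends to $P(V\le t)$. The inequalities follow from $V\le W_{I_0}-\kappa$, $\kappa\ge0$, and the strict monotonicity of the distribution function of $W_{I_0}$.
\end{proof}

\section{Conclusions}
The limit theorem of \citet{BD} reduces to the Central Limit Theorem through the identity \eqref{eq:identity}. Their selection theorem reduces to the deterministic inequality \eqref{eq:noise}, which holds outside an event controlled by Markov's inequality. Dispensing with normal approximation bounds shortens the proof and lowers the bound on the selection error from $O(n^{-1/2})$ to $n^{-1+o(1)}$, both for a fixed p.m.f.\ and under contiguous alternatives. As in the original results, the constants depend on the underlying p.m.f.

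\end{document}
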